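\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\solo}{\textsc{SOLO}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}

\title{$\sqrt{T}$ Regret in Polynomial Time for Single-Peaked Bandits\\ with an Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider budgeted matching bandits with $U$ users, $K$ arms and $T$ rounds. In every round the learner buys a set of arms within a budget $B$, assigns each user to one of them, and observes a noisy reward for each user. The offline problem is NP-hard in general, but it is tractable if the preferences are \emph{single-peaked} along a common order of the arms. When this order is unknown, the best known polynomial-time algorithm explores and then commits, and its regret is $\tO(UKT^{2/3})$ (Ben-Porat, Keinan and Torkan, 2025). We show that the optimal dependence on $T$ can be attained in polynomial time. Our algorithm \solo{} (Single-arm Optimism without Learning the Order) has regret $\tO(U\sqrt{sKT})$, where $s\le\min(U,K,B)$ is the largest number of arms in a feasible matching. Up to logarithms, this is within a factor $\sqrt{s}$ of the minimax rate. With a different tuning, the regret is polylogarithmic in $T$ on every fixed instance. \solo{} never computes an order. It cuts and recombines partial solutions along the connected components of confident comparisons, and it places its entire exploration bonus on one arm.
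\end{abstract}

\section{Introduction}

A recommendation platform can often offer only part of its catalogue at a time. For example, it may have to commission content each day within a budget, and then route every user to one of the commissioned items. Users' preferences have to be learned from their feedback. Statistically this is a combinatorial semi-bandit, for which upper confidence bound (UCB) methods have $\sqrt{T}$ regret \citep{chen2013,kveton2015}. However, these methods need an optimization oracle, and here the optimization problem contains maximum coverage.

\citet{benporat2025} proposed to avoid this hardness by assuming that preferences are single-peaked \citep{black1948}: the arms can be arranged on a line so that each user's expected reward first rises and then falls. If the order and the users' peaks are given, they obtain the minimax regret $\tO(U\sqrt{KT})$ in polynomial time. If the order is unknown, they identify a computational barrier to the optimistic approach. They instead explore all arms uniformly, extract an approximate order and commit, which gives regret $\tO(UKT^{2/3})$. This leaves open whether any polynomial-time algorithm has regret $\mathsf{poly}(U,K)\cdot\tO(\sqrt{T})$ when the order is unknown. We answer this question affirmatively.

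\medskip
\noindent\textbf{Our Techniques and Contributions:}
We first design an offline routine that takes an interval for every entry of the reward matrix and uses only the promise that some single-peaked matrix fits these intervals (Algorithm~\ref{alg:solve}). If a few arms are assumed to be bought, the remaining arms split into groups that share no user who is confidently better off with them. These groups can be optimized separately, without knowing how they are arranged on the line. A comparison that the data cannot resolve is left unresolved, at a cost of at most one interval width. We then turn this routine into an optimistic oracle (Algorithm~\ref{alg:boost}). Our main contributions are as follows ($\tO(\cdot)$ hides logarithmic factors).
\begin{itemize}[leftmargin=*,noitemsep]
\item As a warm-up, the offline routine gives a polynomial-time explore-then-commit algorithm with regret $\tO(UK^{1/3}T^{2/3})$ (Theorem~\ref{thm:etc}).
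\item We propose \solo{} (Algorithm~\ref{alg:solo}), which runs in polynomial time and has regret $\tO(U\sqrt{sKT})$ (Theorem~\ref{thm:main}). Since $s\le K$, this improves the bound of \citet{benporat2025} by a factor of at least $T^{1/6}$, up to logarithms, for all $U$, $K$ and $B$. We also prove a gap-dependent bound that is polylogarithmic in $T$ (Theorem~\ref{thm:gap}).
\item The $\sqrt{T}$ guarantee also holds for preferences that are single-peaked on an unknown circle, or on an unknown tree with a bounded number of leaves. An entrywise misspecification of size $\zeta$ adds $\tO(\zeta UT)$ to the regret.
\end{itemize}

\noindent\textbf{Technical Challenges:}
An algorithm with $\sqrt{T}$ regret cannot estimate all entries equally well, so it must work with intervals of very different widths. This creates three difficulties.

First, deciding whether a single-peaked matrix fits given intervals is NP-hard, because it contains the consecutive-ones sandwich problem \citep{golumbic1998}. One can avoid the order by guessing the median arm of an optimal solution and recursing on the resulting groups. But a distant arm with wide intervals can break a group apart, so a subproblem depends on all earlier guesses, and the direct bound on their number is $K^{O(\log s)}$. Our routine remembers only two guessed arms. It works bottom-up and cuts the stored solutions whenever a new guess refines their groups.

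Second, the matrix of upper confidence bounds has no useful structure. We observe that optimism about \emph{one} bought arm only gives each user a floor on their reward, and floors preserve single-peakedness. Some arm carries a $1/s$ fraction of the uncertainty of an optimal matching, so an enlarged bonus on this arm can stand in for all the others.

Third, cutting loses value. The loss depends on the uncertainty of intermediate solutions, which need not resemble either the optimal solution or the returned one. We show that a large loss forces the optimal value to grow quickly with the size of the bonus. Such growth cannot persist over more than logarithmically many bonus sizes, and we try all of them.

\subsection{Related Works}

The closest work is \citet{benporat2025}, whose model we use. They also prove a lower bound of $\Omega(U\sqrt{KT})$ for single-peaked instances. Once an optimistic oracle is available, our regret calculations follow the usual analysis of combinatorial semi-bandits \citep{chen2013,kveton2015,wang2017}. Our contribution is the oracle.

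With exact preferences, the offline problem is a budgeted form of facility location on a line, or of Chamberlin--Courant committee selection. Such problems are solved by dynamic programming along the order \citep{hassin1991,betzler2013}. For equal costs, \citet{peters2018} gives a totally unimodular program that does not need the order, but its integrality relies on the input being single-peaked. Circles and trees are studied by \citet{peters2020} and \citet{peters2022}, and the hardness of recognizing single-peakedness from partial preferences by \citet{fitzsimmons2020}.

Several ingredients of our offline routine have appeared elsewhere. \citet{jain2022} group users by overlapping sets of estimated good items, and leave ungrouped the users whose rewards cannot yet be told apart. This gives $\sqrt{T}$ regret for rank-one rewards without a budget. Our comparison graphs apply the same principle to arms. Dynamic programming over the components left by separators is standard in treewidth algorithms \citep{bouchitte2001}, and recombining solutions component by component is known as partition crossover \citep{whitley2009}. Guessing the middle element of an optimal solution is used, for example, by \citet{chekuri2005}. Pareto lists for knapsack problems go back to \citet{nemhauser1969}.

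\section{Problem Definition}\label{sec:problem}

\paragraph{Notations:} Let $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a non-negative matrix $M\in\mathbb{R}^{U\times K}$ and $S\subseteq[K]$, write $M_u(S)=\max_{k\in S}M_{uk}$, with $M_u(\emptyset)=0$. For a map $\pi:[U]\to[K]$, write $V_M(\pi)=\sum_u M_{u\pi(u)}$.

\medskip
There are $U$ users, $K$ arms and $T\ge\max(K,2)$ rounds. Arm $k$ has a known cost $c_k\in[B]$, and $c(S)=\sum_{k\in S}c_k$. A \emph{matching} is any map $\pi:[U]\to[K]$, so users may share an arm. It is \emph{feasible} if its image has cost at most $B$. Let $\Pi$ be the set of feasible matchings. In round $t$ the learner chooses $\pi_t\in\Pi$ and observes, for every user $u$, a reward for the pair $(u,\pi_t(u))$. The rewards of a pair $(u,k)$ are i.i.d.\ in $[0,1]$ with unknown mean $\Theta_{uk}$, and different pairs are independent. With $\OPT=\max_{\pi\in\Pi}V_\Theta(\pi)$, the regret is
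\[
\Reg(T)=T\cdot\OPT-\mathbb{E}\sum_{t=1}^T V_\Theta(\pi_t).
\]
Throughout, we use the parameters
\[
s=\min\big(U,\ \max\{|S|:c(S)\le B\}\big),\qquad D=\lceil\log_2(s+1)\rceil,\qquad \iota=\ln(2UKT^2).
\]

\begin{defn}[Single-peaked matrices]
A matrix $\theta$ is \emph{single-peaked} if there is a linear order of the arms in which every level set $\{k:\theta_{uk}\ge x\}$ is an interval. It is \emph{single-peaked on a circle} if there is a cyclic order in which every level set is an arc.
\end{defn}

The first condition says that all rows are unimodal in a common order, and it implies the second. The learner is told neither the order nor the peaks. As in \citet{benporat2025}, polynomial time means polynomial in $U$, $K$, $B$ and $T$. The dependence on $B$ is removed in Appendix~\ref{app:ext}.

\begin{rmk}\label{rmk:ucb}
A UCB algorithm maintains bounds $L\le\Theta\le R$ and maximizes $V_R$ over $\Pi$. The promise that a single-peaked matrix lies between $L$ and $R$ does not make this step easier. Indeed, $L=0$ satisfies the promise for every non-negative $R$, and binary matrices $R$ encode maximum coverage.
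\end{rmk}

\section{Preliminaries}\label{sec:prelim}

We begin with the offline routine. Its input consists of matrices $0\le L\le R\le1$, a vector of \emph{floors} $\beta\in\mathbb{R}_{\ge0}^U$, and a budget $0\le B'\le B$. It seeks a set $S$ with $c(S)\le B'$ and a large value of
\[
F(S)=\sum_u\max\big(\beta_u,L_u(S)\big).
\]
We call the input \emph{valid} if there is a matrix $\theta$ with $L\le\theta\le R$ such that $(\max(\beta_u,\theta_{uk}))_{u,k}$ is single-peaked.

For a set $A$ of arms, which we call \emph{anchors}, define the baseline of user $u$ and the gain of a set $X$ by
\[
r_u^A=\max\big(\beta_u,R_u(A)\big),\qquad g_A(X)=\sum_u\big(L_u(X)-r_u^A\big)_+ .
\]
Let $G_A$ be the graph on $[K]$ in which distinct arms $k,k'$ are adjacent if some user $u$ has $\min(L_{uk},L_{uk'})>r_u^A$. Anchors are isolated in $G_A$ and contribute no gain. Adding anchors only deletes edges, so it refines the connected components. The arms above one user's baseline form a clique, and hence
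\begin{equation}\label{eq:add}
g_A(X)=\sum_{C\text{ component of }G_A}g_A(X\cap C).
\end{equation}
Note also that $F(S)=\sum_u\beta_u+g_\emptyset(S)$.

For fixed $A$, we say that $X$ \emph{dominates} $Y$ if $c(X)\le c(Y)$ and $g_A(X)\ge g_A(Y)$. To \emph{prune} a family of sets, we delete those of cost above $B'$ and keep one set for each Pareto-optimal pair (cost, gain) among the rest. At most $B+1$ sets remain.

Let $W$ be a union of components of $G_A$, and let $\cQ$ be a family of sets containing $\emptyset$. The procedure $\textsc{Combine}(A,W,\cQ)$ starts with the list $\{\emptyset\}$ and processes the components $C\subseteq W$ of $G_A$ one at a time. For each $C$, it prunes $\{X\cap C:X\in\cQ\}$, forms all unions of one remaining piece with one member of the list, and prunes these unions to obtain the new list. It returns the final list.

\begin{algorithm}[t]
\caption{\textsc{Solve}}\label{alg:solve}
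\begin{algorithmic}[1]
\REQUIRE Matrices $L\le R$, floors $\beta$, budget $B'$.
\STATE Set $\cP_d(A)=\{\emptyset\}$ for all $0\le d\le D$ and all $A\subseteq[K]$ with $|A|\le2$.
\FOR{$d=1,\dots,D$}
\FOR{each $A\subseteq[K]$ with $|A|\le2$ and each arm $m\notin A$}
\STATE Let $\cQ$ be the union of the pools $\cP_{d-1}(A')$ over all $A'\subseteq A\cup\{m\}$ with $|A'|\le2$.
\FOR{each component $C$ of $G_A$}
\STATE For every $X$ in $\textsc{Combine}(A\cup\{m\},\,C\setminus\{m\},\,\cQ)$, add $X\cup(C\cap\{m\})$ to $\cP_d(A)$.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Return a set $\widehat S$ that maximizes $F$ in $\textsc{Combine}(\emptyset,[K],\cP_D(\emptyset))$.
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:chain}
On every input, Algorithm~\ref{alg:solve} returns a set $\widehat S$ with $c(\widehat S)\le B'$ using $\tO(K^5B(U+B))$ operations. Suppose the input is valid, and let $S_0$ satisfy $c(S_0)\le B'$ and $|S_0|\le s$. Then there are sets $S_1,\dots,S_D$, each of cost at most $B'$, such that $F(\widehat S)\ge F(S_D)$ and
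\begin{equation}\label{eq:chain}
F(S_{d-1})\le\sum_u\max\big(\beta_u,\ L_u(S_d),\ R_u(S_0\cap S_d)\big)\qquad\text{for all }d\in[D].
\end{equation}
\end{lemma}

\begin{rmk}[Which widths matter]
At each step of \eqref{eq:chain}, a user loses at most one interval width. This width belongs to an arm of $S_d$ that could be the user's best arm in $S_d$. The sets $S_d$ are defined through the hidden order and appear only in the analysis. If $L=R$, there is no loss and the routine is exact.
\end{rmk}

\section{Explore-Then-Commit (ETC) Algorithm}\label{sec:etc}

Lemma~\ref{lem:chain} is easiest to apply when all intervals are narrow. Let $n=\lceil(D^2\iota)^{1/3}(T/K)^{2/3}\rceil$. For each arm in turn, we assign all users to that arm for $n$ rounds. Let $[L_{uk},R_{uk}]$ be the interval of radius $\sqrt{\iota/(2n)}$ around the empirical mean, intersected with $[0,1]$. We compute $\widehat S=\textsc{Solve}(L,R,0,B)$, replacing it by any single arm if it is empty. In all remaining rounds, user $u$ receives an arm of $\widehat S$ that maximizes $L_{uk}$. The following guarantee is proved in Appendix~\ref{app:etc}.

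\begin{thm}\label{thm:etc}
If $\Theta$ is single-peaked, then this algorithm runs in polynomial time and has
\[
\Reg(T)=O\big(U(D^2\iota K)^{1/3}T^{2/3}\big).
\]
\end{thm}

\begin{rmk}[Short horizons]
Up to logarithms, Theorem~\ref{thm:etc} is non-trivial once $T\gg K$, whereas the bound $\tO(UKT^{2/3})$ requires $T\gg K^3$. The exponent $2/3$ remains because uniform exploration pays for the accuracy of every entry, including entries that no good matching uses.
\end{rmk}

\section{SOLO Algorithm}\label{sec:solo}

We now allow intervals of arbitrary widths. For a tolerance $\epsilon\ge0$, the \emph{excess width} of an entry is $b_{uk}=(R_{uk}-L_{uk}-\epsilon)_+$. We set
\[
\Lambda=2sD+1,\qquad J=1+\lceil\log_2(\Lambda UT)\rceil,\qquad \Gamma=J\Lambda+1 .
\]

\noindent\textbf{Algorithm Overview:} The oracle \textsc{Boost} (Algorithm~\ref{alg:boost}) tries every arm $k$ and every bonus level $i\in[J]$. It buys arm $k$ and values it, for user $u$, at the upper confidence bound plus $i\Lambda b_{uk}$. All other arms are valued at their \emph{lower} confidence bounds. The boosted values enter \textsc{Solve} as floors, so the input stays valid however large the bonus is. The oracle returns the best of these $KJ$ candidates. \solo{} (Algorithm~\ref{alg:solo}) plays this matching until some confidence interval changes.

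\begin{algorithm}[t]
\caption{\textsc{Boost}}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE Matrices $0\le L\le R\le 1$, tolerance $\epsilon\ge0$.
\FOR{each $k\in[K]$ and $i\in[J]$}
\STATE Set $\beta_u^{k,i}=R_{uk}+i\Lambda b_{uk}$ for all $u$, and define $F_{k,i}(S)=\sum_u\max(\beta_u^{k,i},L_u(S))$.
\STATE Compute $\widehat S_{k,i}=\textsc{Solve}(L,R,\beta^{k,i},B-c_k)$.
\ENDFOR
\STATE Choose $(k,i)$ maximizing $F_{k,i}(\widehat S_{k,i})$.
\STATE Return $\pi$, where $\pi(u)=k$ if $\beta_u^{k,i}\ge L_u(\widehat S_{k,i})$, and $\pi(u)\in\arg\max_{a\in\widehat S_{k,i}}L_{ua}$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\solo{} (Single-arm Optimism without Learning the Order)}\label{alg:solo}
\begin{algorithmic}[1]
\REQUIRE Costs, budget $B$, horizon $T$, tolerance $\epsilon\ge0$, misspecification bound $\zeta\ge0$.
\STATE Set $[L_{uk},R_{uk}]=[0,1]$ for all $u,k$.
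\FOR{$t=1,\dots,T$}
\STATE Play $\pi_t=\textsc{Boost}(L,R,\epsilon)$, reusing $\pi_{t-1}$ if $L$ and $R$ have not changed.
\FOR{each pair $(u,k)$ whose number of observations $n$ has just reached a value in $\{1,2,4,\dots\}$}
\STATE Set $[L_{uk},R_{uk}]$ to the interval of radius $\sqrt{\iota/(2n)}+\zeta$ around the empirical mean, intersected with $[0,1]$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our key lemma says that the output of \textsc{Boost}, credited with an enlarged bonus, is nearly as valuable as the UCB optimum. By Remark~\ref{rmk:ucb}, this optimum is itself NP-hard to compute.

\begin{lemma}\label{lem:oracle}
On every input, Algorithm~\ref{alg:boost} returns a feasible matching $\pi$. If some matrix between $L$ and $R$ is single-peaked on a circle, then
\[
V_R(\pi)+J\Lambda\sum_u b_{u\pi(u)}\ \ge\ \max_{\pi'\in\Pi}V_R(\pi')-(2D+2)U\epsilon-\frac1T .
\]
\end{lemma}

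We can now state our main result. The proofs for this section are in Appendix~\ref{app:solo}.

\begin{thm}\label{thm:main}
Suppose that $\Theta$ is within entrywise distance $\zeta$ of a matrix that is single-peaked on an unknown line or circle. Then \solo{} with $\epsilon=2\sqrt{\Gamma\iota K/((2D+3)T)}+2\zeta$ satisfies
\[
\Reg(T)=O\Big(U\sqrt{sKT}\,\log(2s)\log(UKT)+\zeta UT\log(2s)\Big).
\]
It uses $\tO(UK^7B(U+B))+O(UT)$ operations in total. In particular, on single-peaked instances with unknown order and peaks, regret $\tO(U\sqrt{sKT})$ is achievable in polynomial time.
\end{thm}

With zero tolerance, the same algorithm adapts to the gap of the instance without knowing it. Let $\Delta$ be the smallest positive value of $\OPT-V_\Theta(\pi)$ over $\pi\in\Pi$. If there is no such value, the regret is zero.

\begin{thm}\label{thm:gap}
If $\Theta$ is single-peaked on an unknown line or circle, then \solo{} with $\epsilon=\zeta=0$ has the same running time and satisfies
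\[
\Reg(T)=O\Big(\frac{s^2U^2K\log^2(2s)\log^3(UKT)}{\Delta}\Big).
\]
\end{thm}

\begin{rmk}[Comparison with the lower bound]
\citet{benporat2025} prove that every algorithm has worst-case regret $\Omega(U\sqrt{KT})$ over single-peaked instances with unknown peaks, even if the order is known. The dependence on $T$ in Theorem~\ref{thm:main} is therefore optimal up to logarithms. Our bound exceeds this lower bound by a factor $\tO(\sqrt{s})$, and we do not claim that this factor is necessary.
\end{rmk}

\section{Conclusions}

We showed that an unknown single-peaked order does not force a polynomial-time learner to suffer $T^{2/3}$ regret. The order is needed only in the analysis, and exploration can be driven by one arm at a time. Two questions remain. The first is whether the factor $\sqrt{s}$ can be removed in polynomial time. It arises because one boosted arm may account for only a $1/s$ fraction of the uncertainty of a matching. The second is whether the degree of the running time can be reduced enough for large catalogues.

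\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}\label{app:prelim}

We start with the guarantee of \textsc{Combine}, which holds for every input.

\begin{lemma}\label{lem:combine}
Let $W$ be a union of components of $G_A$, and let $Z\subseteq W$ have cost at most $B'$. Suppose that for every component $C\subseteq W$ there is $X\in\cQ$ with $X\cap C=Z\cap C$. Then the list returned by $\textsc{Combine}(A,W,\cQ)$ contains a subset of $W$ that dominates $Z$.
\end{lemma}

\begin{proof}
Let $W_j$ be the union of the first $j$ components processed. We show by induction that the $j$-th list contains a subset of $W_j$ dominating $Z\cap W_j$. This is clear for $j=0$. If $C$ is the next component, then $Z\cap C$ is one of the pieces and has cost at most $B'$, so some surviving piece dominates it. Cost is additive over components, and so is gain by \eqref{eq:add}. Hence one of the unions dominates $Z\cap W_{j+1}$. This union has cost at most $B'$, so it is dominated by a set that survives pruning.
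\end{proof}

Now suppose that the input is valid. Write $\theta'_{uk}=\max(\beta_u,\theta_{uk})$, fix an order in which $\theta'$ is single-peaked, and fix a peak $p_u\in\arg\max_k\theta'_{uk}$ for each user. For a non-empty interval $I$ of this order, let $\partial I$ be the set of at most two arms outside $I$ that are adjacent to it.

\begin{lemma}[Separation]\label{lem:sep}
Let $I$ be a non-empty interval and let $A\supseteq\partial I$. If exactly one of the arms $k$ and $p_u$ lies in $I$, then $L_{uk}\le r_u^A$. Consequently, every component of $G_A$ is either contained in $I$ or disjoint from $I$.
\end{lemma}

\begin{proof}
Some $a\in\partial I$ lies between $k$ and $p_u$, endpoints included. The level set $\{j:\theta'_{uj}\ge\theta'_{uk}\}$ contains $k$ and $p_u$, and therefore contains $a$. Thus
\[
L_{uk}\le\theta'_{uk}\le\theta'_{ua}\le\max(\beta_u,R_{ua})\le r_u^A .
\]
It follows that $\{k:L_{uk}>r_u^A\}$ is contained in $I$ when $p_u\in I$, and is disjoint from $I$ otherwise. So no edge of $G_A$ leaves $I$.
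\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
\textbf{Running time.} Let $Q\le B+1$ bound the size of a pruned list. For fixed $(d,A,m)$, at most $Q$ subsets of each component are added to $\cP_d(A)$. Hence the cardinalities of the sets in one pool sum to at most $K^2Q$. Each family $\cQ$ is a union of at most seven pools. So, for fixed $(d,A,m)$, finding the components and evaluating all non-empty pieces takes $\tO(UK^2Q)$ operations. Forming and pruning the unions takes $\tO(K^2Q^2)$ operations. There are $O(DK^3)$ triples, which gives $\tO(K^5Q(U+Q))$ in total. The final list is non-empty and pruned, so $c(\widehat S)\le B'$.

\medskip
\noindent\textbf{A hierarchy of cells.} We define intervals called \emph{cells}. The root cell is $[K]$ and has height $D$. A cell is \emph{active} if it meets $S_0$, and inactive cells have no children. The \emph{pivot} $m_I$ of an active cell $I$ is a median of $S_0\cap I$ in the hidden order. If $I$ has height $d$, its children are the non-empty parts of $I$ on the two sides of $m_I$, and they have height $d-1$. We give the pivot the height of its cell.

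By induction, a cell of height $d$ contains at most $2^d-1$ elements of $S_0$. Thus cells of height $0$ are inactive, and the pivots are exactly the elements of $S_0$. Cells of equal height are disjoint and contain no pivot of greater height. If $I'$ is a child of $I$, then
\[
\partial I'\subseteq A_I:=\partial I\cup\{m_I\}.
\]
In particular, the boundary of a cell consists of pivots of greater height.

\medskip
\noindent\textbf{Construction of the sets $S_d$.} By induction on $d$, we construct a set $Y_I\subseteq I$ for every cell $I$ of height $d$, and we put
\[
S_d=\{\text{pivots of height greater than }d\}\ \cup\bigcup_{I\text{ of height }d}Y_I .
\]
We maintain $c(S_d)\le B'$ together with the invariant
\begin{equation}\label{eq:inv}
Y_I\cap C\in\cP_d(\partial I)\qquad\text{for every component $C$ of }G_{\partial I}.
\end{equation}
For inactive cells we take $Y_I=\emptyset$, which satisfies \eqref{eq:inv}. For $d=0$, this recovers the given set $S_0$.

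Let $I$ be an active cell of height $d\ge1$, and write $m=m_I$. The set $Z_I=S_{d-1}\cap I$ consists of $m$ and the sets $Y_{I'}$ of the children $I'$ of $I$. Consider the iteration $(d,\partial I,m)$ of Algorithm~\ref{alg:solve}. By Lemma~\ref{lem:sep}, $I$ is a union of components of $G_{\partial I}$. Fix one such component $C\subseteq I$.

Let $C'\subseteq C\setminus\{m\}$ be a component of $G_{A_I}$. It meets some child $I'$, so $C'\subseteq I'$ by Lemma~\ref{lem:sep}. Since $\partial I'\subseteq A_I$, it is also contained in a component $C''$ of $G_{\partial I'}$. Therefore
\[
Z_I\cap C'=Y_{I'}\cap C'=(Y_{I'}\cap C'')\cap C',\qquad\text{and}\qquad Y_{I'}\cap C''\in\cP_{d-1}(\partial I')\subseteq\cQ .
\]
So Lemma~\ref{lem:combine} applies to $(Z_I\cap C)\setminus\{m\}$, whose cost is at most $c(S_{d-1})\le B'$. It gives a set $X_C\subseteq C\setminus\{m\}$ in the returned list that dominates $(Z_I\cap C)\setminus\{m\}$ with respect to $g_{A_I}$. The algorithm adds $X_C\cup(C\cap\{m\})$ to $\cP_d(\partial I)$.

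Define $Y_I=\{m\}\cup\bigcup_{C\subseteq I}X_C$. Then \eqref{eq:inv} holds, since $Y_I\cap C=\emptyset$ for components outside $I$. Each $C$ is a union of components of $G_{A_I}$, and the anchor $m$ contributes no gain. By \eqref{eq:add},
\begin{equation}\label{eq:dom}
c(Y_I)\le c(Z_I),\qquad g_{A_I}(Y_I)\ge g_{A_I}(Z_I).
\end{equation}
The set $S_d$ is obtained from $S_{d-1}$ by replacing each $Z_I$ with $Y_I$. Hence $c(S_d)\le c(S_{d-1})\le B'$, which completes the induction.

\medskip
\noindent\textbf{Comparison of consecutive sets.} Fix $d\in[D]$. Let $\cI$ be the family of active cells of height $d$, and let $P$ be the set of pivots of height at least $d$. We have $A_I\subseteq P$ for all $I\in\cI$. Since $m_I\in Y_I$, we also have $P\subseteq S_0\cap S_d$. Define
\[
\rho_u=\begin{cases}r_u^{A_I}&\text{if }p_u\in I\text{ for some }I\in\cI,\\ r_u^P&\text{otherwise.}\end{cases}
\]
Then $\beta_u\le\rho_u\le r_u^P$. We claim that every $S\subseteq P\cup\bigcup_{I\in\cI}I$ satisfies
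\begin{equation}\label{eq:ident}
\sum_u\max\big(\rho_u,L_u(S)\big)=\sum_u\rho_u+\sum_{I\in\cI}g_{A_I}(S\cap I).
\end{equation}
We check this for one user at a time using Lemma~\ref{lem:sep}. User $u$ contributes nothing to $g_{A_I}(S\cap I)$ if $p_u\notin I$. If $p_u\in I\in\cI$, then $L_{uk}\le\rho_u$ for all $k\notin I$, so $u$ contributes $\rho_u+(L_u(S\cap I)-\rho_u)_+$ to both sides. If $p_u$ lies in no cell of $\cI$, then $L_{uk}\le r_u^P$ for every arm $k$ in these cells and for every $k\in P$, so $u$ contributes $\rho_u$ to both sides. This proves \eqref{eq:ident}.

Applying \eqref{eq:ident} to $S_{d-1}$ and $S_d$ and using \eqref{eq:dom}, we obtain
\[
F(S_{d-1})\le\sum_u\max\big(\rho_u,L_u(S_{d-1})\big)\le\sum_u\max\big(\rho_u,L_u(S_d)\big)\le\sum_u\max\big(r_u^P,L_u(S_d)\big).
\]
This implies \eqref{eq:chain} because $P\subseteq S_0\cap S_d$.

Finally, $S_D=Y_{[K]}$ and $\partial[K]=\emptyset$. By \eqref{eq:inv} and Lemma~\ref{lem:combine}, the final list contains a set whose gain $g_\emptyset$ is at least $g_\emptyset(S_D)$. Hence $F(\widehat S)\ge F(S_D)$.
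\end{proof}

\section{Missing Proofs in Section~\ref{sec:etc}}\label{app:etc}

We may assume that the rewards of each pair are drawn in advance. Let $\mathcal{E}$ be the event that, for all $u,k$ and all $n\in[T]$, the average of the first $n$ rewards of $(u,k)$ is within $\sqrt{\iota/(2n)}$ of $\Theta_{uk}$. Hoeffding's inequality and a union bound give $\Pr(\mathcal{E}^c)\le2UKTe^{-\iota}=1/T$. Thus $\mathcal{E}^c$ contributes at most $U$ to the regret of any algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:etc}]
Exploration costs at most $UKn$. This also bounds the whole regret if $Kn\ge T$, so assume that $Kn<T$. On $\mathcal{E}$, the input to \textsc{Solve} is valid and all intervals have width at most $w=\sqrt{2\iota/n}$. Let $S_0$ be the image of an optimal matching. Then $|S_0|\le s$ and $F(S_0)\ge\OPT-Uw$. By \eqref{eq:chain}, $F(S_{d-1})\le F(S_d)+Uw$ for every $d$. The committed matching $\pi$ therefore satisfies
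\[
V_\Theta(\pi)\ge F(\widehat S)\ge\OPT-(D+1)Uw .
\]
Hence $\Reg(T)\le UKn+(D+1)UT\sqrt{2\iota/n}+U$. Substituting $n$ and using $T\ge K$ gives the result.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:solo}}\label{app:solo}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
The returned matching uses only arms of $\widehat S_{k,i}\cup\{k\}$, so it is feasible.

Suppose that $L\le\theta\le R$ and that $\theta$ is single-peaked on a circle. We first check that every call to \textsc{Solve} has a valid input. Fix $(k,i)$ and cut the circle next to $k$, so that $k$ becomes the first arm of a linear order. Consider the level set at height $x$ of the row $(\max(\beta_u^{k,i},\theta_{uj}))_j$. If $x\le\beta_u^{k,i}$, it is all of $[K]$. Otherwise it is a level set of $\theta$ that avoids $k$, because $\theta_{uk}\le\beta_u^{k,i}$. An arc that avoids $k$ is an interval of our order, as required.

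Extend the definitions of $\beta^{k,i}$ and $F_{k,i}$ to $i=J+1$, and let
\[
\Psi_i=\max\{F_{k,i}(S):k\in[K],\ c(S)\le B-c_k\},\qquad i\in[J+1].
\]
Since $0\le b_{uk}\le1$, we have
\begin{equation}\label{eq:incr}
0\le\Psi_{i+1}-\Psi_i\le\Lambda U .
\end{equation}

\begin{claim}[One arm suffices]\label{cl:one}
$\Psi_1\ge\max_{\pi'\in\Pi}V_R(\pi')-U\epsilon$.
\end{claim}

\begin{proof}
Fix $\pi'\in\Pi$. Among the at most $s$ arms that it uses, let $k$ maximize $\sum_{u:\pi'(u)=k}b_{uk}$, and let $S$ consist of the others. Then $c(S)\le B-c_k$. Since $\Lambda\ge s$,
\[
F_{k,1}(S)\ge V_L(\pi')+\Lambda\sum_{u:\pi'(u)=k}b_{uk}\ge V_L(\pi')+\sum_ub_{u\pi'(u)}\ge V_R(\pi')-U\epsilon .\qedhere
\]
\end{proof}

\begin{claim}[The loss is bounded by the next increment]\label{cl:loss}
For every $i\in[J]$,
\[
\max_kF_{k,i}(\widehat S_{k,i})\ \ge\ \Psi_i-(\Psi_{i+1}-\Psi_i)-(2D+1)U\epsilon .
\]
\end{claim}

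\begin{proof}
Let $(k,S_0)$ attain $\Psi_i$. By keeping one best arm for each user, we may assume that $|S_0|\le U$, and hence that $|S_0|\le s$. Write $\beta=\beta^{k,i}$. Let $S_1,\dots,S_D$ be the sets given by Lemma~\ref{lem:chain} for the call $(k,i)$, and let $v_d=F_{k,i}(S_d)$. Then $v_0=\Psi_i$, every $v_d$ is at most $\Psi_i$, and $F_{k,i}(\widehat S_{k,i})\ge v_D$.

Fix $d\in[D]$ and let $\phi_u=\max(\beta_u,L_u(S_d))$, so that $v_d=\sum_u\phi_u$. By \eqref{eq:chain},
\[
v_{d-1}-v_d\le\sum_u\big(R_u(S_0\cap S_d)-\phi_u\big)_+ .
\]
Assign each user with a positive term to an arm $a\in S_0\cap S_d$ that maximizes $R_{ua}$. Since $\phi_u\ge L_{ua}$, this term is at most $R_{ua}-L_{ua}\le\epsilon+b_{ua}$. Let $W_a$ be the set of users assigned to $a$. Let $h$ be the largest of the sums $\sum_{u\in W_a}b_{ua}$, with $h=0$ if no user is assigned. There are at most $s$ such arms, so
\begin{equation}\label{eq:step}
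v_{d-1}-v_d\le U\epsilon+sh .
\end{equation}

We next show that
\begin{equation}\label{eq:h}
(\Lambda-1)h\le\Psi_{i+1}-v_d+U\epsilon .
\end{equation}
This is clear if $h=0$. Otherwise, let $a$ be an arm attaining $h$. The users in $W_a$ satisfy $R_{ua}>\phi_u\ge R_{uk}$, so $a\ne k$. Let
\[
N=\{u:\phi_u=\beta_u\},\qquad H=\sum_{u\in N}b_{uk}.
\]
We compare two candidates for $\Psi_{i+1}$. The first keeps the bonus on arm $k$, which gives
\begin{equation}\label{eq:keep}
\Psi_{i+1}\ge F_{k,i+1}(S_d)\ge v_d+\Lambda H .
\end{equation}
The second moves the bonus to arm $a$. The set $S'=(S_d\cup\{k\})\setminus\{a\}$ has cost at most $B-c_a$ and contains $k$. We bound the contribution of each user to $F_{a,i+1}(S')$.
\begin{itemize}[noitemsep]
\item A user in $W_a$ contributes at least $R_{ua}+(i+1)\Lambda b_{ua}\ge\phi_u+(i+1)\Lambda b_{ua}$.
\item A user in $N\setminus W_a$ contributes at least $L_{uk}\ge R_{uk}-\epsilon-b_{uk}=\phi_u-\epsilon-(i\Lambda+1)b_{uk}$.
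\item Any other user contributes at least $L_u(S_d)=\phi_u$, because $\beta_u^{a,i+1}\ge L_{ua}$.
\end{itemize}
Therefore
\begin{equation}\label{eq:move}
\Psi_{i+1}\ge v_d+(i+1)\Lambda h-(i\Lambda+1)H-U\epsilon .
\end{equation}
Inequality \eqref{eq:h} follows from \eqref{eq:keep} if $H\ge h$, and from \eqref{eq:move} if $H<h$.

Now let $e=\max_{0\le d\le D}(\Psi_i-v_d)\ge0$ and $\delta=\Psi_{i+1}-\Psi_i\ge0$. Since $\Lambda-1=2sD$, inequalities \eqref{eq:step} and \eqref{eq:h} give
\[
v_{d-1}-v_d\le U\epsilon+\frac{\delta+e+U\epsilon}{2D}\qquad\text{for all }d\in[D].
\]
Summing up to the index that attains $e$ yields $e\le DU\epsilon+(\delta+e+U\epsilon)/2$. Thus $e\le\delta+(2D+1)U\epsilon$, and the claim follows from $v_D\ge\Psi_i-e$.
\end{proof}

\begin{claim}[Some increment is small]\label{cl:growth}
There is $i\in[J]$ with $2\Psi_i-\Psi_{i+1}\ge\Psi_1-1/T$.
\end{claim}

\begin{proof}
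Let $x_i=\Psi_i-\Psi_1+1/T$. The desired inequality is equivalent to $x_{i+1}\le2x_i$. If it fails for every $i\in[J]$, then
\[
\Psi_{J+1}-\Psi_J=x_{J+1}-x_J>x_J\ge2^{J-1}/T\ge\Lambda U,
\]
which contradicts \eqref{eq:incr}.
\end{proof}

By Claims~\ref{cl:one}--\ref{cl:growth}, the pair $(k,i)$ chosen by Algorithm~\ref{alg:boost} satisfies
\[
F_{k,i}(\widehat S_{k,i})\ge\max_{\pi'\in\Pi}V_R(\pi')-(2D+2)U\epsilon-1/T .
\]
By the definition of $\pi$ and since $i\le J$, user $u$ contributes at most $R_{u\pi(u)}+J\Lambda b_{u\pi(u)}$ to the left side. This proves the lemma.
\end{proof}

To sum over rounds, let $w_{tu}=R_{u\pi_t(u)}-L_{u\pi_t(u)}$ be the width, at the start of round $t$, of the entry played by user $u$.

\begin{lemma}\label{lem:sum}
For every $x>0$, we have $\sum_{t,u}(w_{tu}-2\zeta-x)_+\le UK(1+4\iota/x)$.
\end{lemma}

\begin{proof}
Fix a pair $(u,k)$. Its first play contributes at most $1$. After $n\ge1$ observations, its interval is based on more than $n/2$ of them, so its width is at most $2\sqrt{\iota/n}+2\zeta$. Each value of $n$ precedes at most one play of the pair. The later plays therefore contribute at most
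\[
\sum_{n\ge1}\big(2\sqrt{\iota/n}-x\big)_+\le\int_0^{4\iota/x^2}\big(2\sqrt{\iota/z}-x\big)\,dz=\frac{4\iota}{x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta$ be single-peaked on a circle and within entrywise distance $\zeta$ of $\Theta$. Clipping its entries to $[0,1]$ preserves both properties. On the event $\mathcal{E}$ of Appendix~\ref{app:etc}, both $\theta$ and $\Theta$ then lie between $L$ and $R$ in every round. In particular,
\[
\OPT\le\max_{\pi'\in\Pi}V_R(\pi'),\qquad V_R(\pi_t)-V_\Theta(\pi_t)\le U\epsilon+\sum_u(w_{tu}-\epsilon)_+ .
\]
By Lemma~\ref{lem:oracle}, the gap $\Delta_t=\OPT-V_\Theta(\pi_t)$ satisfies
\begin{equation}\label{eq:round}
\Delta_t\le(2D+3)U\epsilon+\Gamma\sum_u(w_{tu}-\epsilon)_++\frac1T .
\end{equation}
We sum over $t$, apply Lemma~\ref{lem:sum} with $x=\epsilon-2\zeta$, and add the contribution of $\mathcal{E}^c$. This gives
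\[
\Reg(T)\le4U\sqrt{(2D+3)\Gamma\iota KT}+2(2D+3)\zeta UT+\Gamma UK+U+1 .
\]
If $\Gamma K\le T$, then $\Gamma UK\le U\sqrt{\Gamma KT}$. Otherwise, $\Reg(T)\le UT\le U\sqrt{\Gamma KT}$ holds trivially. The stated bound follows from $D=O(\log(2s))$, $\Gamma=O(sD\log(UT))$ and $\iota=O(\log(UKT))$.

Each interval changes at most $1+\log_2T$ times, so \textsc{Boost} is called $O(UK\log T)$ times. Each call runs \textsc{Solve} $KJ$ times. The running time now follows from Lemma~\ref{lem:chain}, with $O(U)$ further operations per round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We use the amortization of \citet{wang2017}. On $\mathcal{E}$, consider a round with $\Delta_t>0$, so that $\Delta_t\ge\Delta$. By \eqref{eq:round} with $\epsilon=0$,
\[
\Delta_t\le2\Delta_t-\Delta\le2\Gamma\sum_u\Big(w_{tu}-\frac{\Delta}{2\Gamma U}\Big)_++\frac2T .
\]
Lemma~\ref{lem:sum} then gives $\Reg(T)\le2\Gamma UK(1+8\iota\Gamma U/\Delta)+U+2$. Since $\Delta\le U$, this is $O(\Gamma^2U^2K\iota/\Delta)$, as claimed.
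\end{proof}

\section{General Costs and Hidden Trees}\label{app:ext}

\paragraph{General costs.} Integrality of the costs was used only to bound the size $Q$ of a pruned list. For arbitrary rational costs in $[0,B]$, round $L$ down and $R$ up to multiples of $1/T$. Replace $\epsilon$ by the smallest multiple of $1/T$ that is at least $\epsilon+2/T$. The excess widths do not increase, so by \eqref{eq:round} the regret bound of Theorem~\ref{thm:main} grows by only $O(DU)$. All floors and gains are now multiples of $1/T$, and gains lie in $[0,U]$. Hence $Q\le UT+1$, and the running time is polynomial in $U$, $K$, $T$ and the bit length of the costs and the budget.

\paragraph{Hidden trees.} Suppose that the arms are the vertices of an unknown tree with at most $\ell\ge2$ leaves, where $\ell$ is known, and that every level set of $\Theta$ is connected in this tree. Floors preserve this property. In Algorithm~\ref{alg:solve}, allow $|A|,|A'|\le\ell$, and set $D=\lfloor\ell\ln s\rfloor+1$ throughout. The running time is polynomial for fixed $\ell$.

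In the analysis, a cell $I$ is a subtree, $\partial I$ is its set of outside neighbours, and its children are the components of $I\setminus\{m_I\}$. Distinct neighbours lead to distinct leaves, so $|\partial I|\le\ell$. Lemma~\ref{lem:sep} holds with the same proof, using the tree path from $k$ to $p_u$.

It remains to choose the pivots. Let $n=|S_0\cap I|\ge1$, and root $I$ at a weighted centroid $z$, so that each component of $I\setminus\{z\}$ contains at most $n/2$ elements of $S_0$. If $z\in S_0$, take $m_I=z$. Otherwise, consider the elements of $S_0\cap I$ that have no proper ancestor in $S_0$. They lead to distinct leaves, so there are at most $\ell$ of them. One of them therefore has at least $n/\ell$ elements of $S_0$ in its subtree, and we take it as $m_I$. In both cases, every child of $I$ contains at most $(1-1/\ell)n$ elements of $S_0$. Since $(1-1/\ell)^Ds<1$, all cells of height $0$ are inactive. The remaining proofs are unchanged and give regret $\tO(\ell U\sqrt{sKT})$.

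\end{document}
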